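# Stale Labels Explore: How the Learner Decides Where Its Supervisor Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imitation learning from a converging supervisor, the supervisor is often a planner whose model is fitted to the learner's own trajectories. We ask how the learner's update rule determines what such a supervisor converges to. We answer this for a least-squares model predictive controller on a scalar linear system, with no exploration noise. Trained on its own trajectories, or on those of a learner with constant memory, the supervisor converges to a wrong controller with probability one. Trained on the trajectories of DAgger, the same supervisor converges to the right controller, and the regret after $N$ rounds is $\sqrt N$ up to logarithms, which is optimal. In between, a learner that remembers about $n^\gamma$ of its $n$ rounds of labels has regret exponent exactly $1-\gamma/2$. The learner's regret against its last supervisor bounds the information that the supervisor receives, and outdated labels are enough to keep that information growing.

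**Keywords:** Imitation Learning, Adaptive Control, Exploration

## 1 Introduction

Model-based controllers are data efficient but slow to query, so it is attractive to distill them into reactive policies while they are still learning. Balakrishna et al. [1] do this in a closed loop. The learner acts, a model predictive control (MPC) supervisor refits its dynamics model to the learner's transitions, and DAgger [2] refits the learner to all labels collected so far. Their regret bounds take the convergence of the supervisor as a hypothesis. They also assume that the supervisor improves on the learner's data. They report that no exploration noise was needed for this in their experiments, and they leave the matter open.

This paper studies the influence that runs from the learner to the supervisor: *how does the way the learner imitates determine what the supervisor learns?* One might expect the best learner to be a perfect copy of the current supervisor, which gives the supervisor on-policy data. DAgger would then be a compromise, since its dataset is full of labels that the supervisor no longer endorses.

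We prove the reverse, for the loop of [1] with a linear model and a scalar state. The table summarizes the results. Regret is measured against the supervisor that knows the true dynamics.

| Learner's memory at round $n$ | Examples | Supervisor's limit | Regret |
|---|---|---|---|
| constant | supervisor's own data, relabeling, constant step size | wrong, with probability one | $\Theta(N)$ |
| $n^\gamma$, $0<\gamma<1$ | slowly decaying step size | right | exponent exactly $1-\gamma/2$ |
| $n$ | DAgger | right | $\sqrt N$ up to logarithms |

We also show that, for every learner, the regret against the last supervisor and the regret against the informed supervisor have product at least $N$, up to logarithms. DAgger attains the balanced point of this trade-off without randomization, optimism or tuning.

## 2 Related Work

Analyses of on-policy imitation usually treat the supervisor as external to the learner. It may be fixed [2–4], noisy [5], or a given convergent sequence [1]. Dual policy iteration [6] and the PETS-based [7] algorithm of [1] do train the supervisor on the learner's data. To our knowledge, no earlier work determines how the supervisor's limit depends on the imitation rule.

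A planner that trusts its fitted model is a certainty-equivalent controller, and such controllers can fail to learn [8, 9]. Convergence to a wrong decision with positive probability was proved for related scalar regression problems in [10–12]. We obtain probability one, and show that the failure persists behind a learner with any constant memory. The standard routes to $\sqrt N$ regret in linear-quadratic control use optimism [13], randomized estimates [14] or injected noise [15]. Exploration can be dispensed with when external covariates are diverse [16]. That does not help here, because under a fixed linear policy the state and action are collinear. Keskin and Zeevi [12] improve certainty equivalence by shortening the *estimator's* memory. We leave the estimator alone and lengthen the *imitator's* memory.

Several of our tools are borrowed. The Bayesian treatment of least squares is due to Sternby [17] and Kumar [18]. Theorem 4.1 is a pathwise form of the information argument behind the $\sqrt N$ lower bounds of [15, 19]. The instability of an oscillator with noisy stiffness, including its $2/3$ scaling, is classical [20, 21]. The new ingredients are the appearance of this oscillator in the imitation loop, a Lyapunov function that accommodates the nonlinear planner, and the matching converse.

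## 3 Framework and Preliminaries

### 3.1 Environment and Supervisor

Each round $n$ is an episode of $T\ge1$ steps with real states and actions:
$$s^n_1=1,\qquad s^n_{t+1}=A^\star s^n_t+B^\star a^n_t+\xi^n_t .$$
The noises $\xi^n_t$ are independent standard normal, and $\omega^\star=(A^\star,B^\star)$ is unknown.

Given a model $\omega=(A,B)$, the planner minimizes $\sum_{j=1}^H(s_{j+1}^2+ra_j^2)$ and returns the first action. Here $r>0$ and the planning horizon $H\ge1$ are arbitrary. The action at state $s$ is $\Phi(\omega)s$, where $\Phi=\Phi_H$ and
$$P_1=1,\qquad P_{j+1}=1+\min_k\{rk^2+P_j(A+Bk)^2\},\qquad \Phi_j=-\frac{ABP_j}{r+B^2P_j}.$$

**Definition 3.1. Supervisor:** After round $n$ the supervisor computes the ridge estimate
$$\hat\omega_n=\arg\min_{\omega}\ \|\omega\|^2+\sum_{i\le n}\sum_{t\le T}(s^i_{t+1}-As^i_t-Ba^i_t)^2 .$$
It labels the states of round $n$ by $\psi_n(s)=k_ns$, where $k_n=\Phi(\hat\omega_n)$. The *informed supervisor* has gain $k^\star=\Phi(\omega^\star)$.

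### 3.2 Learners and Regret

Let $w_n=\sum_{t\le T}(s^n_t)^2\ge1$ and $\tau_n=1+\sum_{i\le n}w_i$. The squared imitation loss of the policy $a=\theta s$ on the labels of round $n$ is $w_n(\theta-k_n)^2$.

**Definition 3.2. Learner with memory $M_n$:** The learner starts from any $\theta_1\neq0$, plays $a=\theta_ns$ in round $n$, and updates
$$\theta_{n+1}=\arg\min_\theta\ M_n(\theta-\theta_n)^2+w_n(\theta-k_n)^2 .$$
We consider *constant memory*, $M_n=M\ge0$, and *memory exponent* $\gamma\in(0,1]$, meaning $M_n=\tau_{n-1}^\gamma$.

This is implicit online gradient descent with step size proportional to $1/M_n$. Its two extremes are familiar.

- For $M=0$ we get the greedy rule $\theta_{n+1}=k_n$. The same trajectories arise if the supervisor collects its own data, or if the learner relabels its whole dataset with $\psi_n$ and refits by least squares.
- For $\gamma=1$ we get $\theta_{n+1}=(\theta_1+\sum_{i\le n}w_ik_i)/\tau_n$. This is DAgger with a ridge penalty centered at $\theta_1$. Centering the penalty at zero alters only the first update and does not affect the proofs.

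**Definition 3.3. Regret:** For a gain $k$, let $R_N(k)=\sum_{n\le N}\sum_{t\le T}(a^n_t-ks^n_t)^2$.

The supervisor lies in the policy class. Hence $R_N(k_N)/T$ is both the static and the dynamic regret of [1] against the last supervisor, evaluated on the realized trajectories. We measure success by $R_N(k^\star)$. For $T=H=1$, the quantity $(r+B^{\star2})R_N(k^\star)$ is exactly the cumulative excess expected task cost.

All results below hold **for Lebesgue-almost every $\omega^\star$, with probability one**. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the sample path.

## 4 Regret Analysis

The analysis follows one quantity, the supervisor's information about the effect of actions. Let
$$V_n=I+\sum_{i\le n}\sum_{t\le T}(s^i_t,a^i_t)^\top(s^i_t,a^i_t),\qquad \bar\theta_n=\frac{(V_n)_{12}}{\tau_n},\qquad J_n=\frac{\det V_n}{\tau_n}.$$
Here $\bar\theta_n$ is the average gain played, and $J_n=1/(V_n^{-1})_{22}\ge1$ is the information about $B^\star$. The sequence $J_n$ is nondecreasing. All proofs are in the supplementary material.

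### 4.1 Regret and Information

Evaluating the quadratic form $V_N$ at $(-k,1)$ in two ways gives, for every $k$,
$$1+k^2+R_N(k)=J_N+\tau_N(k-\bar\theta_N)^2. \tag{1}$$
So a learner with little regret against the last supervisor has given that supervisor little information.

**Theorem 4.1.** *Let the actions be chosen by any rule based on past observations and independent randomness. Then $k_n$ converges to a limit $k_\infty$, and*
$$J_N\,(1+R_N(k^\star))=\Omega(N/\log^3N). \tag{2}$$
*Consequently $(1+R_N(k_N))(1+R_N(k^\star))=\Omega(N/\log^3N)$ and $R_N(k^\star)=\Omega(\sqrt N/\log^{3/2}N)$.*

The supervisor therefore always converges. What depends on the learner is whether $k_\infty=k^\star$.

### 4.2 Long Memory

For the learners of Definition 3.2, put
$$z_n=\theta_n-\bar\theta_{n-1},\qquad \ell_n=\frac1{\tau_{n-1}}+\frac{z_n^2}{J_{n-1}} .$$

The following heuristic explains the results. Information accumulates at rate $z^2$, and the label fluctuates in proportion to $z/J$. A learner that copies the label obeys $\dot z\approx z\dot W/J$, where $\dot W$ is white noise. This is a geometric Brownian motion, which decays to zero. With memory $M$, the label sets the learner's velocity instead, so $\ddot z+\dot z/M\approx z\dot W/(MJ)$. The noise now causes growth at rate $(MJ)^{-2/3}$, which beats the damping $1/M$ whenever $J\ll\sqrt M$.

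**Lemma 4.1.** *With memory exponent $\gamma<1$, $J_N=\Omega(N^{\gamma/2})$. For DAgger, $J_N=\Omega(\sqrt N/\log^{3/2}N)$.*

**Theorem 4.2.** *With any memory exponent $\gamma\in(0,1]$, the supervisor converges to $k^\star$. For $\gamma<1$, $R_N(k^\star)=O(N^{1-\gamma/2}\log N)$. For DAgger,*
$$|k_n-k^\star|+|\theta_n-k^\star|=O(n^{-1/4}\log^{5/4}n),\qquad R_N(k^\star)+R_N(k_N)=O(\sqrt N\log^{5/2}N).$$

By Theorem 4.1, no exploration scheme improves on DAgger's regret $R_N(k^\star)$ by more than a polylogarithmic factor.

### 4.3 Short Memory

The converse says that a forgetful learner cannot keep the information far above $\sqrt{M_n}$.

**Lemma 4.2.** *For every learner of Definition 3.2, the following event has probability zero:*
$$E=\{J_n\to\infty,\ \ M_n/J_{n-1}^2\to0,\ \ M_n\ell_n\to0\}.$$

**Theorem 4.3.** *(a) With any constant memory $M\ge0$, we have $k_\infty\ne k^\star$ and $R_N(k^\star)=\Theta(N)$, although $\sup_NR_N(k_\infty)<\infty$.*

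*(b) With memory exponent $\gamma\in(0,1]$,*
$$\limsup_{N\to\infty}\frac{\log R_N(k^\star)}{\log N}=1-\frac\gamma2 .$$

## 5 Consequences for Model-Based Supervisors

The experiments of [1] compare a supervisor trained on the learner's data with the same supervisor trained on its own data. In our setting the first is asymptotically the better one, with regret of order $\sqrt N$ up to logarithms instead of $N$. Refreshing all old labels removes this advantage entirely.

Regret against the converged supervisor ranks these learners in the wrong order. The greedy learner has bounded total regret against that supervisor and ends with a wrong controller. By (1) and Lemma 4.1, DAgger has regret at least $\sqrt N$ against it, up to logarithms, and ends with the right controller.

## 6 Conclusion

When a supervisor learns from its imitator's trajectories, the imitator's memory is an exploration parameter. For scalar linear-quadratic MPC we found the exact dependence of the regret exponent on this memory, and DAgger's choice is optimal. The results are asymptotic, assume Gaussian noise, and exclude a null set of systems. The proof of Lemma 4.2 uses the one-dimensional nature of the noise, and we do not claim that the failure of short memory extends to vector states.

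---

# Supplementary Material

## A Common Tools

### A.1 The Planner

**Lemma A.1.**

1. *$\Phi=U/D$ for polynomials $U,D$ of degree at most some $L\geq1$, and $D$ is bounded below by a positive constant. In particular, all derivatives of $\Phi$ grow at most polynomially.*
2. *$\Phi(A,B)=0$ if and only if $AB=0$.*
3. *The function $c=\partial_B\Phi-\Phi\,\partial_A\Phi$ is nonzero wherever $A\ne0$.*

*Proof.* We have $P_{j+1}=1+rA^2P_j/(r+B^2P_j)$, so $1=P_1\le P_2\le\cdots$. Inductively $P_j=U_j/D_j$ for polynomials with $D_1=1$ and $D_{j+1}=rD_j+B^2U_j\ge rD_j$. Since $\Phi=-ABU_H/D_{H+1}$, claims 1 and 2 follow.

For claim 3, fix a point, let $k$ be the value of $\Phi$ there, and put $\partial=\partial_B-k\,\partial_A$. Let $\varrho_j=B^2P_j/(r+B^2P_j)\in[0,1)$, which is nondecreasing in $j$. Let $m_j=A+B\Phi_j=A(1-\varrho_j)$. The minimum defining $P_{j+1}$ is attained at $\Phi_j$, so the envelope theorem gives
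$$\partial P_{j+1}=m_j^2\,\partial P_j+2P_jm_j(\Phi_j-k).$$
For $j<H$ we have $Bm_j(\Phi_j-k)=A^2(1-\varrho_j)(\varrho_H-\varrho_j)\ge0$. Hence $B\,\partial P_H\ge0$. Applying $\partial$ to the identity $r\Phi+BP_H(A+B\Phi)=0$ gives
$$(r+B^2P_H)\,c=-m_H\,(P_H+B\,\partial P_H),$$
which is nonzero when $A\neq0$. ∎

### A.2 Bayesian Embedding

Throughout the proofs we draw $\omega^\star\sim\mathcal N(0,I)$. By Fubini's theorem, an event of probability one then has probability one for Lebesgue-almost every fixed $\omega^\star$.

Let $\mathcal F_n$ be generated by the first $n$ rounds and any private randomness of the learner, and let $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. By Bayes' rule, the law of $\omega^\star$ given $\mathcal F_n$ is $\mathcal N(\hat\omega_n,V_n^{-1})$. So $\hat\omega_n$ is an $L^2$-bounded martingale. It converges to some $\hat\omega_\infty$, and $k_n\to k_\infty=\Phi(\hat\omega_\infty)$.

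With $e_1=(1,0)^\top$ and $d_n=(-\bar\theta_n,1)^\top$, direct inversion gives
$$V_n^{-1}=e_1e_1^\top/\tau_n+d_nd_n^\top/J_n. \tag{3}$$
The variable $\|\hat\omega_n-\omega^\star\|_{V_n}^2$ is $\chi^2_2$-distributed. By the Borel–Cantelli lemma, for all large $n$,
$$\|\hat\omega_n-\omega^\star\|^2_{V_n}\le4\log n. \tag{4}$$

We use two standard facts. By localization, both require only finite conditional expectations.

- **Martingale strong law** [22, Ch. 2]. Suppose $\zeta_n$ is adapted, $\mathbb E_{n-1}\zeta_n=0$, and $S_N=\sum_{n\le N}\mathbb E_{n-1}\zeta_n^2<\infty$ for each $N$. Then $\sum_{n\le N}\zeta_n=o(S_N)+O(1)$.
- **Robbins–Siegmund theorem** [23]. If $W_n\ge0$ is $\mathcal F_{n-1}$-measurable, then $W_n$ has a finite limit on the event $\sum_n(\mathbb E_{n-1}W_{n+1}-W_n)^+<\infty$.

### A.3 One Round of the Loop

Consider a learner of Definition 3.2. Write
$$\phi_n=(1,\theta_n)^\top,\qquad v_n=k_n-\theta_n,\qquad \rho_n=\frac{M_n}{M_n+w_n},\qquad \lambda_n=1+w_n\ell_n,\qquad \bar w_n=\mathbb E_{n-1}w_n\ge1 .$$
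Then $\theta_{n+1}-\theta_n=(1-\rho_n)v_n$. By (3),
$$g_n:=V_{n-1}^{-1}\phi_n=\frac{e_1}{\tau_{n-1}}+\frac{z_n}{J_{n-1}}d_{n-1},\qquad \phi_n\cdot g_n=\ell_n. \tag{5}$$
Since $V_n=V_{n-1}+w_n\phi_n\phi_n^\top$, the rank-one update formulas give
$$V_n^{-1}=V_{n-1}^{-1}-\frac{w_n}{\lambda_n}g_ng_n^\top,\qquad \lambda_n=\frac{\tau_nJ_n}{\tau_{n-1}J_{n-1}},\qquad J_n-J_{n-1}=\frac{\tau_{n-1}}{\tau_n}w_nz_n^2, \tag{6}$$
$$\hat\omega_n=\hat\omega_{n-1}+x_ng_n,\qquad g_{n+1}=\frac{g_n}{\lambda_n}+(1-\rho_n)v_n\frac{d_n}{J_n}, \tag{7}$$
where $x_n=\lambda_n^{-1}\sum_{t\le T}s^n_t\big(s^n_{t+1}-(\phi_n\cdot\hat\omega_{n-1})s^n_t\big)$.

**Lemma A.2.** *With probability one, the following hold.*

1. *$\theta_n,\bar\theta_n\to k_\infty$ and $z_n,v_n,\ell_n\to0$. Also $n+1\le\tau_n=O(n)$ and $J_n=o(n)$.*
2. *Every conditional moment of $w_n$ and $x_n$ given $\mathcal F_{n-1}$ is $O(1)$, and $w_n+|x_n|=O(n^\delta)$ for every $\delta>0$. Moreover $\mathbb E_{n-1}x_n=0$ and $\mathbb E_{n-1}x_n^2=\bar w_n+o(1)$.*
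3. *$c_\infty:=c(\hat\omega_\infty)\ne0$.*
4. *If $1/J_n=O(n^{-\alpha}\log^pn)$ with $0<\alpha\le1$ and $p\ge0$, then $(k_n-k^\star)^2+(\theta_n-k^\star)^2+z_n^2=O(n^{-\alpha}\log^{p+1}n)$.*

*Proof.* We start with a tracking bound. If $|k_n-k|\le b_n$ with $b_n$ nonincreasing, then for some $C$,
$$|\theta_{n+1}-k|\le \bar b_{n+1}:=\tau_n^{-1}\Big(C+\sum_{i\le n}w_ib_i\Big). \tag{8}$$
Indeed, $\rho_n\le\tau_{n-1}/\tau_n$ from some round on. Choose $C\ge b_1$ so that (8) holds up to that round. Then $\bar b_n\ge b_n$, so afterwards $\rho_n\bar b_n+(1-\rho_n)b_n\le\bar b_{n+1}$, and (8) follows by induction. Taking $k=k_\infty$ gives the limits in claim 1.

Given $\mathcal F_{n-1}$, the states of round $n$ are polynomials in the noises and in the Gaussian variable $\phi_n\cdot\omega^\star$. The conditional mean and variance of this variable are bounded in $n$. This bounds the conditional moments, and the conditional Borel–Cantelli lemma gives $w_n+|x_n|=O(n^\delta)$. The strong law gives $\tau_n=O(n)$, and then (6) gives $J_n=o(n)$.

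The martingale property of $\hat\omega_n$ gives $\mathbb E_{n-1}x_n=0$. The law of total variance and (6) give $\mathbb E_{n-1}x_n^2=\mathbb E_{n-1}[w_n/\lambda_n]=\bar w_n+o(1)$.

We have $\|(A,B)\|_{V_n}^2=\tau_n(A+\bar\theta_nB)^2+J_nB^2$. So (4) implies $\hat A_\infty+k_\infty\hat B_\infty=A^\star+k_\infty B^\star$. If $\hat A_\infty=0$, then $k_\infty=0$ and hence $A^\star=0$, which has probability zero. Lemma A.1 now gives claim 3.

Finally, (3) and (4) give $(k_n-k^\star)^2=O(\log n/J_n)$. Summation by parts and $\tau_n=O(n)$ show that
$$\sum_{i\le n}w_ib_i=O\Big(\sum_{i\le n}b_i\Big)\quad\text{for nonincreasing }b_i\ge0. \tag{9}$$
Then (8) gives the rate in claim 4 for $\theta_n$. Averaging gives it for $\bar\theta_n$, and hence for $z_n$. ∎

## B Regret and Information

### B.1 Proof of Theorem 4.1

Convergence was shown in Section A.2. Fix a compact set $K\subset\{A\ne0\}$, on which $|c|\ge c_0>0$. We claim that for all sufficiently small $\delta$ and all $N$,
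$$\Pr\big(\omega^\star\in K,\ J_N(k^\star-\bar\theta_N)^2\le\delta^2\big)\le4L\delta/c_0. \tag{10}$$

By (3), given $\mathcal F_N$ we can write $\omega^\star=\omega_0+ud_N$, where $u\sim\mathcal N(0,1/J_N)$ is independent of $\omega_0$. Condition also on $\omega_0$, and let $\varphi(u)=\Phi(\omega_0+ud_N)$. Then $\varphi'=c+(\varphi-\bar\theta_N)\partial_A\Phi$.

Let $I$ be the set of $u$ for which the event in (10) occurs. On $I$ we have $|\varphi'|\ge c_0/2$ when $\delta$ is small, and $\varphi(I)$ lies in an interval of length $2\delta/\sqrt{J_N}$. If $I$ is nonempty, the rational function $\varphi$ is nonconstant and takes each value at most $L$ times. So $I$ has measure at most $4L\delta/(c_0\sqrt{J_N})$. The density of $u$ is at most $\sqrt{J_N}$, which proves (10).

Apply (10) with $N=2^j$ and $\delta=j^{-3/2}$, and exhaust $\{A\neq0\}$ by countably many sets $K$. By Borel–Cantelli, $J_N(k^\star-\bar\theta_N)^2>j^{-3}$ for all large $j$. By (1), $N(k^\star-\bar\theta_N)^2\le k^{\star2}+R_N(k^\star)$. This proves (2) along powers of two, and monotonicity of $J_N$ and $R_N(k^\star)$ extends it to all $N$.

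The two consequences follow from $J_N\le1+k^2+R_N(k)$, with $k=k_N$ and with $k=k^\star$. ∎

## C Long Memory

### C.1 A Lyapunov Function on Polynomials

Let $\mathcal P_L$ be the space of real polynomials $p(u)$ of degree at most $L$. Give it the norm $\|p\|=\sup_{|u|\le1}|p(u)|$ and the coordinates $y_j=p^{(j)}(0)$. Define
$$\mathcal D=\sum_{j<L}y_{j+1}\partial_{y_j},\qquad \mathcal S=y_0\,\partial_{y_1},\qquad \mathcal L_c=\tfrac12\mathcal D^2+c\,\mathcal S .$$
The vector field $\mathcal D$ generates the translations $p(u)\mapsto p(u+h)$. The field $\mathcal S$ generates the maps $p(u)\mapsto p(u)+h\,p(0)u$.

**Lemma C.1.** *For every $L\ge1$ and real $c\ne0$ there is a smooth function $f$ on $\mathcal P_L\setminus\{0\}$ such that $f(hp)=f(p)+\log|h|$ for all $h\ne0$, and $\mathcal L_cf>0$.*

Since $\mathcal L_cf$ is homogeneous of degree zero, it is then bounded below by a positive constant.

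*Proof.* We use induction on $L$.

For $L=1$, substitute $y_0=v$ and $y_1=\mu z$, where $\mu^3=4c$. Then $\mathcal L_c$ is a positive multiple of $\mathcal L=2z^2\partial_v^2+v\,\partial_z$. Put
$$m=v+z,\qquad \Gamma=m^2+z^2,\qquad \chi=(m^2-z^2)/\Gamma.$$
A direct calculation gives
$$\mathcal L\big(\tfrac12\log\Gamma\big)=\frac{2z^2(z^2-m^2)}{\Gamma^2}+\frac{m^2-z^2}{\Gamma}=\chi^2 .$$
Where $\chi=0$, we have $\mathcal L(\chi^2)=4z^2(\partial_v\chi)^2=4$. By compactness of the circle, $f=\frac12\log\Gamma+\delta\chi^2$ works for small $\delta>0$.

Now let $L\ge2$, and let $f_0$ be the function for $L-1$, in the variables $y=(y_0,\dots,y_{L-1})$. The operator $\mathcal L_c$ acts within each hyperplane $y_L=\text{const}$. On $y_L=1$, the field $\mathcal D$ equals the previous one plus $\partial_{y_{L-1}}$. This changes $\mathcal L_cf_0$ by $O(1/|y|)$ as $|y|\to\infty$. So there are $\Lambda$ and $\mu_0>0$ such that $\mathcal L_cf_0\ge\mu_0$ on $\{f_0\ge\Lambda\}$.

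Choose a smooth, convex, nondecreasing function $\Psi$ that is constant on $(-\infty,\Lambda]$ and is the identity on $[\Lambda+2,\infty)$. Then $\Psi(f_0)$ extends smoothly to $y=0$, and
$$\mathcal L_c\Psi(f_0)=\Psi'\,\mathcal L_cf_0+\tfrac12\Psi''\,(\mathcal Df_0)^2\ge0 .$$
This expression is at least $\mu_0$ outside the compact set $K=\{f_0\le\Lambda+2\}\cup\{0\}$.

Since $\mathcal Dy_{L-1}=1$, we have $\mathcal L_ce^{Cy_{L-1}}>0$ on $K$ for large $C$. Let $b$ be smooth, compactly supported, and equal to this exponential near $K$. For small $\delta>0$, the function $F=\Psi(f_0)+\delta b$ satisfies $\mathcal L_cF>0$ on the whole hyperplane. It equals $f_0$ outside a compact set.

Define
$$f(y,y_L)=F(y/y_L)+\log|y_L|\quad(y_L\ne0),\qquad f(y,0)=f_0(y).$$
Near each nonzero point with $y_L=0$, we have $f=f_0(y)$. So $f$ is smooth, and $\mathcal L_cf>0$ at those points by the induction hypothesis. Elsewhere $\mathcal L_cf>0$ because $\mathcal L_c$ commutes with scalings. ∎

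### C.2 Proof of Lemma 4.1

Put
$$\epsilon_n=(M_nJ_{n-1})^{-1/3}\le n^{-\gamma/3},\qquad G_n=g_n/\epsilon_n,\qquad \Sigma_N=\sum_{n\le N}\epsilon_n^2 .$$
We will show that $\Sigma_N=O(\sum_{n\le N}n^{-\gamma})$.

**Step 1: $G_n\to0$.** Let $Z_n=\tau_{n-1}z_n$ and $\delta_n=Z_{n+1}-Z_n$. From the definition of $\bar\theta_n$,
$$\delta_n=\tau_n(1-\rho_n)v_n=w_n\cdot o(n^{1-\gamma}).$$
If $|Z_n|\le|\delta_n|$, then $|Z_{n+1}|^3\le8|\delta_n|^3$. Otherwise $|Z_{n+1}|^3\le|Z_n|^3+7Z_n^2|\delta_n|$. By (6), $w_iZ_i^2=\tau_{i-1}\tau_i(J_i-J_{i-1})$. Using Lemma A.2(2) for the maximum below, we get
$$|Z_{n+1}|^3\le|Z_1|^3+8\max_{i\le n}|\delta_i|^3+7\sum_{i\le n}Z_i^2|\delta_i|=o(n^{3-\gamma}J_n).$$
Thus $|z_n|^3=o(J_{n-1}/M_n)$. By (5),
$$\|G_n\|=O\big((M_nJ_{n-1})^{1/3}/n\big)+o\big(J_{n-1}^{-1/3}\big)\to0 .$$

**Step 2: encoding the loop in a polynomial.** Let $Q(\omega,\theta)=U(\omega)-\theta D(\omega)=D(\omega)(\Phi(\omega)-\theta)$, and define
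$$p_n(u)=Q(\hat\omega_{n-1}+uG_n,\ \theta_n)\in\mathcal P_L .$$
This polynomial is $\mathcal F_{n-1}$-measurable, and $\|p_n\|=O(1)$ by Step 1.

It is nonzero for $n\ge2$. To see this, note that $x_n$ has no conditional atoms, since it is a nonconstant affine function of the last noise of the round. We have $\hat\omega_1=x_1(1,\theta_1)^\top$ with $\theta_1\ne0$. So (7) shows inductively that no $\hat\omega_n$ with $n\ge1$ lies on a coordinate axis. But every line meets an axis. By Lemma A.1(2), $\Phi$ is therefore nonconstant on the line $\hat\omega_{n-1}+\mathbb RG_n$.

For a fixed $f$ from Lemma C.1, the set of $c$ with $\mathcal L_cf>0$ is open. So a countable deterministic family of such functions covers all $c\ne0$. On each sample path, choose a member $f$ with $\mathcal L_{c_\infty}f\ge\mu_0>0$. The strong law in Step 4 holds simultaneously for all members, so this choice may depend on the whole path.

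By homogeneity, $f(p)=\log\|p\|+O(1)$, and the $j$th derivatives of $f$ are $O(\|p\|^{-j})$.

**Step 3: one round.** We have $w_n=o(M_n)$. So (6) gives $\lambda_n(1-\rho_n)/J_n=(1+o(1))\epsilon_n^3w_n$, and (7) becomes
$$G_{n+1}=\frac{\epsilon_n}{\lambda_n\epsilon_{n+1}}\,G_n',\qquad G_n'=G_n+(1+o(1))\,\epsilon_n^2w_nv_nd_n .$$
We pass from $p_n$ to $p_{n+1}$ in three moves.

*The supervisor refits.* Let $\tilde p_n(u)=Q(\hat\omega_n+uG_n,\theta_n)=p_n(u+\epsilon_nx_n)$. The function $\mathcal D^3f$ is bounded, and $\epsilon_n|x_n|^3\to0$. So Taylor's formula gives
$$f(\tilde p_n)=f(p_n)+\epsilon_nx_n\,\mathcal Df(p_n)+\tfrac12\epsilon_n^2x_n^2\,\mathcal D^2f(p_n)+o(\epsilon_n^2). \tag{11}$$

*The learner updates.* Let $\hat p_n(u)=Q(\hat\omega_n+uG_n',\theta_{n+1})$. We have $\tilde p_n(0)=D(\hat\omega_n)v_n$, so $|v_n|=O(\|\tilde p_n\|)$. By Step 1, uniformly in $|u|\le1$,
$$\nabla_\omega Q(\hat\omega_n+uG_n,\theta_n)\cdot d_n\to D(\hat\omega_\infty)c_\infty.$$
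Also $|\theta_{n+1}-\theta_n|\le w_nn^{-\gamma}|v_n|$. Therefore
$$\hat p_n(u)=\tilde p_n(u)+\epsilon_n^2w_nc_\infty\,\tilde p_n(0)\,u+\|\tilde p_n\|\big(o(\epsilon_n^2w_n)+O(w_nn^{-\gamma})\big).$$
This changes $\tilde p_n$ by $o(\|\tilde p_n\|)$. Since $\mathcal Sf(\tilde p_n)=\mathcal Sf(p_n)+O(\epsilon_n|x_n|)$, we obtain
$$f(\hat p_n)=f(\tilde p_n)+\epsilon_n^2w_nc_\infty\,\mathcal Sf(p_n)+o(\epsilon_n^2w_n)+O(w_nn^{-\gamma}). \tag{12}$$

*The scale changes.* We have $p_{n+1}(u)=\hat p_n\big(u\epsilon_n/(\lambda_n\epsilon_{n+1})\big)$. Dilations of $u$ form the flow of a linear vector field, along which $f$ has bounded derivative. Hence
$$f(p_{n+1})=f(\hat p_n)+O\big(\log\lambda_n+\log(\epsilon_n/\epsilon_{n+1})\big). \tag{13}$$

**Step 4: summation.** Sum (11)–(13) over $2\le n\le N$.

- The errors in (13) telescope to $O(\log N)$, by (6).
- The other errors sum to $o(\Sigma_N)+O(\sum_{n\le N}n^{-\gamma})$, by (9).
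- Replacing $x_n$, $x_n^2$ and $w_n$ by their conditional means leaves three martingales, the third multiplied by $c_\infty$. Their increments have conditional variance $O(\epsilon_n^2)$, so they are $o(\Sigma_N)+O(1)$.

With Lemma A.2(2), this gives
$$f(p_{N+1})-f(p_2)=\sum_{n=2}^N\epsilon_n^2\bar w_n\,\mathcal L_{c_\infty}f(p_n)+o(\Sigma_N)+O\Big(\sum_{n\le N}n^{-\gamma}\Big).$$
The left side is bounded above, because $\|p_{N+1}\|=O(1)$. The first sum on the right is at least $\mu_0(\Sigma_N-1)$. So $\Sigma_N=O(\sum_{n\le N}n^{-\gamma})$.

Finally, $\Sigma_N\ge N\epsilon_{N+1}^2$, which rearranges to
$$J_N\ge(N/\Sigma_N)^{3/2}/M_{N+1}.$$
Since $M_{N+1}=O(N^\gamma)$, both bounds follow. ∎

### C.3 Proof of Theorem 4.2

By Lemma 4.1, we may apply Lemma A.2(4) with $(\alpha,p)=(\gamma/2,0)$ for $\gamma<1$, and with $(\alpha,p)=(1/2,3/2)$ for DAgger. This gives the convergence rates. Summing $w_n(\theta_n-k^\star)^2$ with (9) bounds $R_N(k^\star)$. The remaining bound follows from $R_N(k_N)\le2R_N(k^\star)+2\tau_N(k_N-k^\star)^2$. ∎

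## D Short Memory

### D.1 Proof of Lemma 4.2

For $n\ge2$ define the $\mathcal F_{n-1}$-measurable variables
$$\sigma_n=\frac1{J_{n-1}},\qquad Y_n=\nabla\Phi(\hat\omega_{n-1})\cdot g_n,\qquad \beta_n=\sigma_n\nabla\Phi(\hat\omega_{n-1})\cdot d_{n-1},$$
$$\Delta_n=k_{n-1}-\theta_n,\qquad \nu_n=\beta_n\Delta_n,\qquad X_n=Y_n+\nu_n,\qquad S_n=|X_n|+|\nu_n| .$$
We show that on $E$ the pair $(X_n,\nu_n)$ decays too quickly to be compatible with $J_n\to\infty$. The index $n$ is dropped where possible.

In Steps 1 and 2, the symbols $O(\cdot)$ and $o(\cdot)$ denote bounds valid for every outcome of round $n$. They may contain a fixed polynomial factor in $w_n$ and $|x_n|$. Their coefficient is $\mathcal F_{n-1}$-measurable, and on $E$ it is bounded or tends to zero, respectively. Lemma A.1(1) gives Taylor remainders of this form, and Lemma A.2(2) lets us take their conditional expectations.

**Step 1: one round.** By Lemma A.2, $\beta=(c_\infty+o(1))\sigma$ with $c_\infty\neq0$. Together with (5) and $J_n=o(n)$, this gives
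$$\|g\|=o(\sigma),\qquad \|g\|^2=O(\sigma\ell),\qquad \|g\|=O(|Y|+1/n),\qquad \sigma|\Delta|=O(|\nu|). \tag{14}$$
Since $|Y|=O(\|g\|)$, it follows that $\|g\|^2=o(\sigma S)+O(n^{-2})$.

From (7) and $\Delta_{n+1}=\rho v$ we have the exact relations
$$X_{n+1}=\nabla\Phi(\hat\omega_n)\cdot g/\lambda+\beta_{n+1}v,\qquad \nu_{n+1}=\rho\,\beta_{n+1}v .$$
Expand around $\hat\omega_{n-1}$. For $\beta_{n+1}$, use (6) and the fact that $d_n/J_n$ is the second column of $V_n^{-1}$. The result is
$$\nabla\Phi(\hat\omega_n)\cdot g=Y+x\,O(\|g\|^2)+O(\|g\|^3),$$
$$v=\Delta+xY+O(\|g\|^2),\qquad \beta_{n+1}=\beta+x\,O(\sigma\|g\|)+O(\|g\|^2).$$
All coefficients of $x$ here are $\mathcal F_{n-1}$-measurable. Using (14) and $1/\lambda=1-w\ell+O(\ell^2)$, we get
$$X_{n+1}=(1-w\ell)X+x\big(\beta Y+o(\sigma S)\big)+\mathcal R,\qquad \nu_{n+1}=\rho\big[\nu+x\big(\beta Y+o(\sigma S)\big)+\mathcal R'\big]. \tag{15}$$
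The coefficients of $x$ are again $\mathcal F_{n-1}$-measurable, and
$$\mathcal R,\mathcal R'=O(\ell|\nu|)+o\big((\sigma^2+\ell)S\big)+O(n^{-2}).$$

**Step 2: an almost supermartingale.** Let
$$q=\tfrac9{10},\qquad F(X,\nu)=\big(X^2+\tfrac1{20}\nu^2\big)^{q/2},\qquad W_n=\tau_{n-1}^{4q/5}F(X_n,\nu_n).$$
We claim that on $E$, for all large $n$,
$$\mathbb E_{n-1}W_{n+1}\le W_n+O(n^{-6q/5}). \tag{16}$$

The function $F$ is subadditive. So the $O(n^{-2})$ terms in (15) contribute at most the error in (16). Let $W'$ denote $W_{n+1}$ computed without these terms. It remains to show $\mathbb E_{n-1}W'\le W_n$, which is trivial if $S=0$.

For $S\ne0$ we use the bound $(\tau_n/\tau_{n-1})^{4q/5}\le1+\frac45qw\ell$ and the inequality
$$F(y+y')\le F(y)+\nabla F(y)\cdot y'+\tfrac12\nabla^2F(y)[y',y']+C\|y\|^{q-3}\|y'\|^3 . \tag{17}$$
This holds for all $y\ne0$ and all $y'$. It follows from Taylor's formula when $\|y'\|\le\|y\|/2$, and by enlarging $C$ otherwise. Let $\kappa>0$ be small, and consider two cases.

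*Case $|\nu|\le\kappa|X|$.* Bound $\rho$ by $1$. At $(1,0)$, the gradient of $F$ is $(q,0)$. Its second derivative in the direction $(1,1)$ is $q(q-1)+q/20=-q/20$. Using $Y=X-\nu$, $\mathbb E_{n-1}x=0$ and homogeneity, (15) and (17) give
$$\frac{\mathbb E_{n-1}W'}{W_n}\le1-\frac q5\bar w\ell-\frac q{40}\beta^2\,\mathbb E_{n-1}x^2+\big(O(\kappa)+o(1)\big)(\sigma^2+\ell).$$
Here $\bar w\ge1$ and $\beta^2\,\mathbb E_{n-1}x^2\ge(c_\infty^2-o(1))\sigma^2$. So the right side is at most $1$ when $\kappa$ is small enough and $n$ is large. Fix such a $\kappa$. It may depend on the path, since it is used only to verify (16) pointwise.

*Case $|\nu|>\kappa|X|$.* Since $w\ge1$, we can bound $\rho$ by the $\mathcal F_{n-1}$-measurable number
$$\bar\rho=\frac{M_n+1}{M_n+2}\in[\tfrac12,1).$$
For some $c_\kappa>0$, we have $F(X,\bar\rho\nu)\le\big(1-c_\kappa/(M_n+2)\big)F(X,\nu)$. Applying (17) at $y=(X,\bar\rho\nu)$ gives
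$$\frac{\mathbb E_{n-1}W'}{W_n}\le\Big(1-\frac{c_\kappa}{M_n+2}\Big)\big(1+O(\sigma^2+\ell)\big).$$
On $E$ we have $(M_n+2)(\sigma^2+\ell)\to0$, so this is at most $1$ for large $n$. This proves (16).

**Step 3: contradiction.** Since $6q/5>1$, the Robbins–Siegmund theorem shows that $W_n$ is bounded on $E$. Thus $|Y_n|=O(n^{-4/5})$, and $\|g_n\|=O(n^{-4/5})$ by (14). Since $J_n\to\infty$, the first identity in (6) and summation over dyadic blocks give
$$\frac1{J_n}\le\sum_{i>n}w_i\|g_i\|^2=O(n^{-3/5}).$$
Lemma A.2(4) and (9) then yield $R_N(k^\star)=O(N^{2/5}\log N)$. By (1), $J_N=O(N^{2/5}\log N)$, which contradicts $J_N=\Omega(N^{3/5})$. Hence $\Pr(E)=0$. ∎

### D.2 Proof of Theorem 4.3

**(a)** For constant memory, $E$ coincides almost surely with $\{J_n\to\infty\}$, because $\ell_n\to0$. So $J_\infty=\lim J_n$ is finite by Lemma 4.2.

By (3) and Lévy's upward theorem, the law of $\omega^\star$ given $\mathcal F_\infty$ is that of
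$$\hat\omega_\infty+u\,(-k_\infty,1),\qquad u\sim\mathcal N(0,1/J_\infty).$$
Along this line, $\Phi$ is a rational function with derivative $c_\infty\ne0$ at $u=0$. It therefore equals $k_\infty$ at only finitely many points, and $k^\star\ne k_\infty$ with probability one. Since $\theta_n\to k_\infty$ and $\tau_N=\Theta(N)$, we get $R_N(k^\star)=\Theta(N)$.

For $m\ge N$, identity (1) gives $R_N(\bar\theta_m)\le R_m(\bar\theta_m)\le J_\infty$. Letting $m\to\infty$ gives $R_N(k_\infty)\le J_\infty$.

**(b)** Theorem 4.2 gives the upper bound, and Theorem 4.1 gives the lower bound for $\gamma=1$.

Let $\gamma<1$, and consider a path on which the upper limit is smaller than $1-\gamma/2$. Then $R_N(k^\star)=O(N^{1-\alpha})$ for some $\alpha\in(\gamma/2,1)$. By (2), $1/J_n=O(n^{-\alpha}\log^3n)$. By Lemma A.2(4),
$$\ell_n\le1/n+O(n^{-2\alpha}\log^7n).$$
Since $M_n=O(n^\gamma)$ and $\gamma<\min\{1,2\alpha\}$, the path lies in $E$. By Lemma 4.2, such paths have probability zero. ∎
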